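# A short proof of the characterization of closed-loop equilibrium strategies for mean-field stochastic linear quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

T. Wang (ESAIM: COCV, 2020) defined closed-loop equilibrium strategies for linear quadratic control of conditional mean-field SDEs, with the feedback acting on an auxiliary state. He characterized them by two conditions on a system of four matrix equations. We give a short proof of this theorem under its original hypotheses: bounded deterministic coefficients, a deterministic square-integrable feedback gain, and no definiteness of the weights. In suitable coordinates, three of the four equations are the blocks of one Lyapunov equation. One application of Itô's formula and one of the chain rule then give the perturbed cost exactly, and both implications follow. No backward SDE, decoupling argument or remainder estimate is needed.

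**Keywords.** Mean-field linear quadratic control, time inconsistency, closed-loop equilibrium strategies, Lyapunov equation.

**AMS Mathematics subject classification.** 93E20, 49N10, 49N70.

## 1. Introduction.

Fix $T>0$ and a one-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. Write $\mathbb F=\{\mathcal F_t\}$ for its augmented natural filtration and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Let $\mathscr U[t,T]$ be the space of progressively measurable $\mathbb R^m$-valued processes $u$ with $\mathbb E\int_t^T|u|^2ds<\infty$. For $t\in[0,T)$ and $x_0\in\mathbb R^n$, the state equation is

$$
\begin{cases}
dX=\big[AX+\widetilde A\,\mathbb E_tX+Bu+\widetilde B\,\mathbb E_tu\big]ds+\big[CX+\widetilde C\,\mathbb E_tX+Du+\widetilde D\,\mathbb E_tu\big]dW(s),\quad s\in[0,T],\\
X(0)=x_0,
\end{cases}\tag{1.1}
$$

and the cost is

$$
\begin{aligned}
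J(u;t,X(t))=\frac12\mathbb E_t\Big\{\int_t^T\Big[&\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\\
&+\langle\widetilde Q\,\mathbb E_tX,\mathbb E_tX\rangle+2\langle\widetilde S\,\mathbb E_tX,\mathbb E_tu\rangle+\langle\widetilde R\,\mathbb E_tu,\mathbb E_tu\rangle\Big]ds\\
&+\langle GX(T),X(T)\rangle+\langle\widetilde G\,\mathbb E_tX(T),\mathbb E_tX(T)\rangle\Big\}.
\end{aligned}\tag{1.2}
$$

All coefficients are deterministic and bounded, and the variable $s$ is usually suppressed.

**Problem (MF-SLQ).** At time $t$, with $X(t)$ given, minimize (1.2) over $u\in\mathscr U[t,T]$ subject to (1.1).

Because $\mathbb E_t$ changes with $t$, a minimizer chosen at one time need not be a minimizer later. One therefore looks for equilibria, which no short deviation improves to first order. Open-loop equilibria were studied by Hu, Jin and Zhou [2], [3], and feedback equilibria by Björk, Khapko and Murgoci [1]. T. Wang [6] characterized both kinds for linear quadratic problems without mean-field terms in the dynamics, and treated open-loop equilibria for (1.1) in [7]. Yong [10] constructed closed-loop equilibria for (1.1) as limits of multi-person games, an approach continued by H. Wang and Yong [5].

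T. Wang [8] introduced a different closed-loop notion for (1.1) and characterized it by a first-order and a second-order condition. His proof, the only one we know, expands the cost difference and represents its two main parts by four backward SDEs. It then establishes a decoupling lemma with six equations and applies it twice in dimension $2n$. Finally it extracts four matrix equations from the blocks and estimates the remainders.

In this paper we prove the same theorem, under the same hypotheses, by computing the cost directly. The proof rests on two facts.

- Split the state into its conditional mean, the fluctuation of the auxiliary state, and the gap between the true and auxiliary states. The last two components solve an ordinary linear SDE, whose Lyapunov equation consists of three of the four equations of [8].
- For additive perturbations known at time $t$, the change in cost is exactly an integral over the support of the perturbation. Its integrand involves only the perturbation and the solution of a linear ODE, and its two coefficients are the matrices in the two equilibrium conditions.

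The tools are classical. Separating mean from fluctuation is a device of Yong [9], and applying Itô's formula to a quadratic form is the usual completion of squares [11, Chapter 6]. The closest earlier computation is Yong's representation of conditional mean-field costs by Lyapunov equations [10, Lemma 2.4], extended in [5, Lemma 2.2]. Those lemmas are formulated for a single state equation and serve a different equilibrium notion. In other time-inconsistent models, cost identities have been used for sufficiency [4, Proposition 6.1] and for necessity [12]. What we add is the block structure of Wang's system and the resulting exact formula for his pair of state equations. None of the results just cited is used in the proof.

Section 2 gives the definitions and the theorem, Section 3 the proof, and Section 4 some closing comments.

## 2. Preliminary notations

Let $\mathbb S^{k\times k}$ denote the symmetric $k\times k$ matrices. The only hypothesis is that of [8].

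**(H1)** The functions $A,\widetilde A,C,\widetilde C$ (valued in $\mathbb R^{n\times n}$), $B,\widetilde B,D,\widetilde D$ (in $\mathbb R^{n\times m}$), $Q,\widetilde Q$ (in $\mathbb S^{n\times n}$), $S,\widetilde S$ (in $\mathbb R^{m\times n}$) and $R,\widetilde R$ (in $\mathbb S^{m\times m}$) are deterministic, measurable and essentially bounded on $[0,T]$. Also $G,\widetilde G\in\mathbb S^{n\times n}$.

Put $\mathscr A=A+\widetilde A$, and define $\mathscr B,\mathscr C,\mathscr D,\mathscr Q,\mathscr S,\mathscr R,\mathscr G$ in the same way. For $\Theta\in L^2(0,T;\mathbb R^{m\times n})$, set

$$
\begin{gathered}
\mathscr A_\theta=\mathscr A+\mathscr B\Theta,\qquad \mathscr C_\theta=\mathscr C+\mathscr D\Theta,\qquad
\widetilde A_\theta=\widetilde A+\widetilde B\Theta,\qquad \widetilde C_\theta=\widetilde C+\widetilde D\Theta,\\
Q_\theta=Q+S^\top\Theta+\Theta^\top S+\Theta^\top R\Theta,\qquad
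\mathscr Q_\theta=\mathscr Q+\mathscr S^\top\Theta+\Theta^\top\mathscr S+\Theta^\top\mathscr R\Theta.
\end{gathered}
$$

As in [8], the feedback acts on the *auxiliary state* $\mathscr X$, given by

$$
d\mathscr X=[\mathscr A\mathscr X+\mathscr Bu]ds+[\mathscr C\mathscr X+\mathscr Du]dW(s),\qquad \mathscr X(0)=x_0.\tag{2.1}
$$

Let $\mathscr W_t$ be the set of $w\in\mathscr U[0,T]$ that vanish on $[0,t)$ and are $\mathcal B([0,T])\otimes\mathcal F_t$-measurable. It contains the spikes $vI_{[t,t+\varepsilon]}$ with $v\in\mathbb R^m$. Given $w\in\mathscr W_t$, solve (2.1) under the feedback

$$
u=u^w:=\Theta\mathscr X+w,
$$

and then solve (1.1) with this control. By the usual Picard iteration for linear equations with deterministic square-integrable coefficients, both equations have unique continuous adapted solutions with square-integrable supremum. In particular $u^w\in\mathscr U[0,T]$.

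On $[0,t]$, the operator $\mathbb E_t$ leaves adapted processes unchanged, so (1.1) and (2.1) coincide there. Hence

$$
\xi:=X(t)=\mathscr X(t)
$$

is the value at $t$ of the unperturbed auxiliary state. It does not depend on $w$.

**Definition 2.1** ([8, Definition 2.2]). *A function $\Theta\in L^2(0,T;\mathbb R^{m\times n})$ is a closed-loop equilibrium strategy (CLES) if, for all $x_0\in\mathbb R^n$, $t\in[0,T)$ and $v\in\mathbb R^m$,*

$$
\liminf_{\varepsilon\downarrow0}\frac{J(u^{w_\varepsilon};t,\xi)-J(u^0;t,\xi)}{\varepsilon}\ge0\quad\text{a.s.},\qquad w_\varepsilon:=vI_{[t,t+\varepsilon]}.\tag{2.2}
$$

For each $\varepsilon$ the quotient is defined only up to a null set. We use its version that is continuous in $\varepsilon>0$, which is exhibited in (3.7). The proof is unchanged if (2.2) is read along sequences $\varepsilon_k\downarrow0$ instead.

Associate with $\Theta$ the system [8, (2.11)]:

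$$
\begin{cases}
-\dot U_1=\mathscr A_\theta^\top U_1+U_1\mathscr A_\theta+\mathscr C_\theta^\top U_2\mathscr C_\theta+\mathscr Q_\theta,\\[2pt]
-\dot U_2=\mathscr A_\theta^\top U_2+U_2\mathscr A_\theta+\mathscr C_\theta^\top U_2\mathscr C_\theta-\widetilde A_\theta^\top U_3-U_3^\top\widetilde A_\theta\\
\qquad\qquad-\widetilde C_\theta^\top U_3\mathscr C_\theta-\mathscr C_\theta^\top U_3^\top\widetilde C_\theta+\widetilde C_\theta^\top U_4\widetilde C_\theta+Q_\theta,\\[2pt]
-\dot U_3=A^\top U_3+U_3\mathscr A_\theta-U_4\widetilde A_\theta+C^\top U_3\mathscr C_\theta-C^\top U_4\widetilde C_\theta+Q+S^\top\Theta,\\[2pt]
-\dot U_4=A^\top U_4+U_4A+C^\top U_4C+Q,\\[2pt]
U_1(T)=\mathscr G,\qquad U_2(T)=U_3(T)=U_4(T)=G.
\end{cases}\tag{2.3}
$$

Taken in the order $U_4,U_3,U_2,U_1$, these are linear ODEs with integrable coefficients, so they have unique absolutely continuous solutions. Transposition and uniqueness show successively that $U_4$, $U_2$ and $U_1$ are symmetric. Define

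$$
\Lambda:=\mathscr R+\mathscr D^\top U_2\mathscr D,\qquad
\Gamma:=\Lambda\Theta+\mathscr S+\mathscr B^\top U_1+\mathscr D^\top U_2\mathscr C.
$$

Then $\Lambda$ is essentially bounded and $\Gamma$ is square integrable.

**Theorem 2.1** (Wang [8, Theorem 2.1]). *Assume (H1). A function $\Theta\in L^2(0,T;\mathbb R^{m\times n})$ is a CLES if and only if, almost everywhere on $[0,T]$,*

*(i)* $\ \Gamma=(\mathscr R+\mathscr D^\top U_2\mathscr D)\Theta+\mathscr S+\mathscr B^\top U_1+\mathscr D^\top U_2\mathscr C=0$;

*(ii)* $\ \Lambda=\mathscr R+\mathscr D^\top U_2\mathscr D\ge0$.

## 3. Proof of the main result

Assume (H1), and fix $\Theta\in L^2(0,T;\mathbb R^{m\times n})$, $x_0$, $t$ and $w\in\mathscr W_t$. Write $u=u^w$ and work on $[t,T]$.

Conditioning (1.1) and (2.1) on $\mathcal F_t$ shows that $\mathbb E_tX$ and $\mathbb E_t\mathscr X$ both solve $\dot y=\mathscr Ay+\mathscr B\,\mathbb E_tu$ with $y(t)=\xi$. They therefore have a common continuous version $M$. Since $\mathbb E_tw=w$, we have $\mathbb E_tu=\Theta M+w$, and so

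$$
\dot M=\mathscr A_\theta M+\mathscr Bw,\qquad M(t)=\xi.\tag{3.1}
$$

Decompose $X=M+Y+Z$, where

$$
Y:=\mathscr X-M,\qquad Z:=X-\mathscr X,\qquad V:=\begin{pmatrix}Y\\Z\end{pmatrix}.
$$

Then $M$ and $V$ have square-integrable suprema, $\mathbb E_tV=0$, and $u-\mathbb E_tu=\Theta Y$.

Subtracting (3.1) from (2.1) gives

$$
dY=\mathscr A_\theta Y\,ds+(\mathscr C_\theta Y+\sigma)\,dW(s),\qquad \sigma:=\mathscr C_\theta M+\mathscr Dw.
$$

Note that $\sigma(s)$ is $\mathcal F_t$-measurable. Subtracting (2.1) from (1.1) shows that the drift of $Z$ is

$$
A(X-\mathscr X)+\widetilde A(M-\mathscr X)+\widetilde B(\mathbb E_tu-u)=AZ-\widetilde A_\theta Y.
$$

Likewise its diffusion coefficient is $CZ-\widetilde C_\theta Y$. Thus

$$
dV=\mathbf AV\,ds+(\mathbf CV+\bar\sigma)\,dW(s),\qquad V(t)=0,\tag{3.2}
$$

where

$$
\mathbf A=\begin{pmatrix}\mathscr A_\theta&0\\-\widetilde A_\theta&A\end{pmatrix},\qquad
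\mathbf C=\begin{pmatrix}\mathscr C_\theta&0\\-\widetilde C_\theta&C\end{pmatrix},\qquad
\bar\sigma=\begin{pmatrix}\sigma\\0\end{pmatrix}.
$$

**Lemma 3.1.** *We have $2J(u;t,\xi)=J_M+J_V$, where*

$$
\begin{aligned}
J_M&=\int_t^T\big[\langle\mathscr Q_\theta M,M\rangle+2\langle(\mathscr S+\mathscr R\Theta)M,w\rangle+\langle\mathscr Rw,w\rangle\big]ds+\langle\mathscr GM(T),M(T)\rangle,\\
J_V&=\mathbb E_t\Big[\int_t^T\langle\mathbf QV,V\rangle ds+\langle\mathbf GV(T),V(T)\rangle\Big],
\end{aligned}
$$

*and*

$$
\mathbf Q=\begin{pmatrix}Q_\theta&Q+\Theta^\top S\\Q+S^\top\Theta&Q\end{pmatrix},\qquad
\mathbf G=\begin{pmatrix}G&G\\G&G\end{pmatrix}.
$$

*Proof.* Insert $X=M+(Y+Z)$ and $u=(\Theta M+w)+\Theta Y$ into (1.2). In each sum the first term is $\mathcal F_t$-measurable and the second has conditional mean zero, so the mixed products vanish under $\mathbb E_t$. The remaining running cost is the sum of

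$$
\langle\mathscr QM,M\rangle+2\langle\mathscr SM,\Theta M+w\rangle+\langle\mathscr R(\Theta M+w),\Theta M+w\rangle
$$

and

$$
\langle Q(Y+Z),Y+Z\rangle+2\langle S(Y+Z),\Theta Y\rangle+\langle R\Theta Y,\Theta Y\rangle.
$$

These are the integrands of $J_M$ and $J_V$. The terminal cost splits in the same way. ∎

### I. The cost of the fluctuation

**Lemma 3.2.** *We have* $\displaystyle J_V=\int_t^T\langle U_2\sigma,\sigma\rangle\,ds$.

*Proof.* Put $\mathbf U=\begin{pmatrix}U_2&U_3^\top\\U_3&U_4\end{pmatrix}$. We claim that

$$
-\dot{\mathbf U}=\mathbf U\mathbf A+(\mathbf U\mathbf A)^\top+\mathbf C^\top\mathbf U\mathbf C+\mathbf Q,\qquad \mathbf U(T)=\mathbf G.\tag{3.3}
$$

Indeed,

$$
\mathbf U\mathbf A=\begin{pmatrix}U_2\mathscr A_\theta-U_3^\top\widetilde A_\theta&U_3^\top A\\U_3\mathscr A_\theta-U_4\widetilde A_\theta&U_4A\end{pmatrix},\qquad
\mathbf C^\top\mathbf U\mathbf C=\begin{pmatrix}\mathscr C_\theta^\top&-\widetilde C_\theta^\top\\0&C^\top\end{pmatrix}
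\begin{pmatrix}U_2\mathscr C_\theta-U_3^\top\widetilde C_\theta&U_3^\top C\\U_3\mathscr C_\theta-U_4\widetilde C_\theta&U_4C\end{pmatrix}.
$$

So the $(1,1)$, $(2,1)$ and $(2,2)$ blocks of (3.3) are the equations for $U_2$, $U_3$ and $U_4$ in (2.3). The $(1,2)$ block is the transpose of the $(2,1)$ block.

By (3.2), (3.3) and Itô's formula,

$$
d\langle\mathbf UV,V\rangle=\big[-\langle\mathbf QV,V\rangle+2\langle\mathbf U\mathbf CV,\bar\sigma\rangle+\langle U_2\sigma,\sigma\rangle\big]ds+2\langle\mathbf UV,\mathbf CV+\bar\sigma\rangle\,dW(s).\tag{3.4}
$$

Here $\mathbf U$ is bounded, $\mathbf C\in L^2$ and $\mathbf Q\in L^1$, while $\sup|V|$ and $\|\sigma\|_{L^2(t,T)}$ lie in $L^2(\Omega)$. Hence every drift term is integrable on $[t,T]\times\Omega$. The square root of the quadratic variation of the stochastic integral is at most a constant times

$$
\sup|V|\,\big(\sup|V|+\|\sigma\|_{L^2(t,T)}\big)\in L^1(\Omega).
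$$

By the Burkholder–Davis–Gundy inequality, that integral is a martingale.

Integrate (3.4) over $[t,T]$ and apply $\mathbb E_t$. The term $\langle\mathbf U\mathbf CV,\bar\sigma\rangle$ contributes nothing, because $\sigma(s)$ is $\mathcal F_t$-measurable and $\mathbb E_tV(s)=0$. Since $V(t)=0$ and $\mathbf U(T)=\mathbf G$, the lemma follows. ∎

### II. An exact formula for the cost

**Lemma 3.3.** *For every $w\in\mathscr W_t$, with $M$ given by (3.1),*

$$
J(u^w;t,\xi)=\frac12\langle U_1(t)\xi,\xi\rangle+\int_t^T\Big[\langle\Gamma M,w\rangle+\frac12\langle\Lambda w,w\rangle\Big]ds\quad\text{a.s.}\tag{3.5}
$$

*Proof.* By (3.1) and the equation for $U_1$,

$$
\frac d{ds}\langle U_1M,M\rangle=-\langle\mathscr Q_\theta M,M\rangle-\langle U_2\mathscr C_\theta M,\mathscr C_\theta M\rangle+2\langle\mathscr B^\top U_1M,w\rangle.
$$

By the definition of $\sigma$,

$$
\langle U_2\sigma,\sigma\rangle=\langle U_2\mathscr C_\theta M,\mathscr C_\theta M\rangle+2\langle\mathscr D^\top U_2\mathscr C_\theta M,w\rangle+\langle\mathscr D^\top U_2\mathscr Dw,w\rangle.
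$$

Add these two expressions to the integrand of $J_M$. The terms quadratic in $M$ cancel. Since $\Gamma=\mathscr S+\mathscr R\Theta+\mathscr B^\top U_1+\mathscr D^\top U_2\mathscr C_\theta$, the sum equals $2\langle\Gamma M,w\rangle+\langle\Lambda w,w\rangle$. Integrating, and using $U_1(T)=\mathscr G$ and Lemma 3.2, we get

$$
J_M+J_V-\langle U_1(t)\xi,\xi\rangle=\int_t^T\big[2\langle\Gamma M,w\rangle+\langle\Lambda w,w\rangle\big]ds.
$$

By Lemma 3.1, this is (3.5). ∎

### III. Proof of Theorem 2.1

*Proof.* Since $\xi$ does not depend on $w$, (3.5) gives

$$
J(u^w;t,\xi)-J(u^0;t,\xi)=\int_t^T\Big[\langle\Gamma M,w\rangle+\frac12\langle\Lambda w,w\rangle\Big]ds.\tag{3.6}
$$

*Sufficiency.* Under (i) and (ii), the right side of (3.6) is nonnegative for every $x_0$, every $t\in[0,T)$ and every $w\in\mathscr W_t$. In particular, (2.2) holds.

*Necessity.* Let $\Theta$ be a CLES, and let $t\in(0,T)$ be a Lebesgue point of both $\Gamma$ and $\Lambda$. Almost every $t$ is such a point, and the choice does not involve $x_0$ or $v$.

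Take $w=w_\varepsilon$. On $[t,t+\varepsilon]$, the process $M$ agrees with the solution $M^v$ of

$$
\dot M^v=\mathscr A_\theta M^v+\mathscr Bv,\qquad M^v(t)=\xi,
$$

which is continuous and independent of $\varepsilon$. By (3.6), the quotient in (2.2) equals

$$
\frac1\varepsilon\int_t^{t+\varepsilon}\Big[\langle\Gamma M^v,v\rangle+\frac12\langle\Lambda v,v\rangle\Big]ds.\tag{3.7}
$$

As $\varepsilon\downarrow0$, this converges pathwise to $\langle\Gamma(t)\xi,v\rangle+\frac12\langle\Lambda(t)v,v\rangle$. By (2.2), the limit is nonnegative almost surely.

From (2.1) we have $\mathbb E\xi=\Phi(t)x_0$, where $\dot\Phi=\mathscr A_\theta\Phi$ and $\Phi(0)=I$. Taking the expectation of the limit therefore yields

$$
\langle\Gamma(t)\Phi(t)x_0,v\rangle+\frac12\langle\Lambda(t)v,v\rangle\ge0\qquad\text{for all }x_0\in\mathbb R^n,\ v\in\mathbb R^m.
$$

The choice $x_0=0$ gives $\Lambda(t)\ge0$. For fixed $v$, the first term is linear in $x_0$ and bounded below, so it vanishes. Hence $\Gamma(t)\Phi(t)=0$. The fundamental matrix $\Phi(t)$ is invertible, so $\Gamma(t)=0$. ∎

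## 4. Concluding remarks

Formula (3.5) gives slightly more than Theorem 2.1. Under (H1), a CLES satisfies

$$
J(u^0;t,\xi)=\frac12\langle U_1(t)\xi,\xi\rangle,\qquad
J(u^w;t,\xi)-J(u^0;t,\xi)=\frac12\int_t^T\langle\Lambda w,w\rangle ds\ge0\quad\text{for all }w\in\mathscr W_t.
$$

So the infinitesimal condition (2.2) is equivalent to exact optimality against all square-integrable additive perturbations known at time $t$, of any duration. This does not assert optimality over $\mathscr U[t,T]$, since the proof uses the $\mathcal F_t$-measurability of $w$.

The proof also explains the four equations in (2.3). The matrix $U_1$ weights the conditional mean $M$, and $U_2$ weights the fluctuation $Y$. The matrix $U_4$ weights the gap $Z=X-\mathscr X$, and $U_3$ couples $Y$ with $Z$. As an off-diagonal block, $U_3$ need not be symmetric. The perturbation enters directly only the equations of $M$ and $Y$, which is why only $U_1$ and $U_2$ appear in the equilibrium conditions.

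Like [8], this paper characterizes equilibria and does not address their existence or uniqueness in general.
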